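\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bC}{\mathbb{C}}

\title{Planar Cycle Coverings and Tight Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Yarkony, Ihler and
Fowlkes that, for a planar binary Markov Random Field (MRF), the planar cycle
covering bound equals the bound from dual decomposition into all cycles. The
original argument relies on the description of the cut polytope of a planar
graph and on an analysis of optimal parameters. We remove the second
ingredient and prove the first directly. The main step is a count: a plane
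graph has more edges than face cycles, so a fully fractional extreme point must
be tight on a cycle that cuts the graph in two. Only basic facts about linear
programs and plane graphs are assumed.
\end{abstract}

\section{Introduction}

Dual decomposition bounds the minimum energy of an MRF by sharing its parameters
among subproblems that can be solved exactly, such as trees
\citep{Wainwright05}, planar graphs \citep{Globerson07} or outer-planar graphs
\citep{Batra10}. Using every cycle as a subproblem gives a strong bound
$E_{CYCLE}$, but there may be exponentially many cycles. For planar binary
MRFs, \citet{Yarkony11} introduced a bound $E_{PCC}$ that uses one planar graph
of linear size. Their main result (Theorem~5.3) is that $E_{PCC}=E_{CYCLE}$.

Their proof sketch has three parts. It quotes the theorem of
\citet{Seymour81} and \citet{BM86} that cycle inequalities describe the cut
polytope of a planar graph. It then replaces each cycle by a ``saw'' graph,
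using a case analysis of minimum cuts at optimal parameters. Finally, it
compares the saws with the cycles of the covering graph. The quoted theorem is
the deepest part. It is usually obtained by passing to the planar dual and
invoking a result on sums of circuits \citep{Seymour79} or on $T$-joins
\citep{EJ73,Sebo87}.

This paper proves the equality in full, including the quoted theorem, from two
short lemmas. We apply the scheme of Schrijver's proof of the matching polytope
theorem \citep{Schrijver83,Schrijver03} directly to random states of a plane
graph. No dual graph, matching or $T$-join appears. The saws are also
unnecessary, because both bounds turn out to be the same linear program for the
same reason.

\section{Binary MRFs and Cycle Inequalities}

All graphs are finite and simple. Up to a constant, a binary pairwise MRF on a
graph $\cG$ has energy
\[
E(X,\theta)=\sum_{ij}\theta_{ij}[X_i\ne X_j]+\sum_i\theta_i[X_i\ne 0],
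\]
where the first sum is over edges and the parameters are arbitrary reals. Let
$\cG_1$ be $\cG$ with an auxiliary node $0$ joined to every other node, and put
$\theta_{0i}=\theta_i$.

A \emph{state} $X$ of a graph $K$ assigns $0$ or $1$ to each node. Its cut
vector $\delta(X)$ has the entry $[X_u\ne X_v]$ for each edge $uv$. Flipping
all nodes leaves $\delta(X)$ unchanged, so minimizing the energy amounts to
minimizing $\langle\theta,\delta(X)\rangle$ over states of $\cG_1$. We say that
a random state \emph{realizes} $y$ if the mean of $\delta(X)$ is $y$. The
realizable vectors form the \emph{cut polytope} $\bM(K)$, the convex hull of the
cut vectors.

A \emph{frustrated walk} is a closed walk whose steps, along edges
$e_1,\dots,e_k$, carry marks $a_1,\dots,a_k\in\{0,1\}$ with odd sum. Nodes and
edges may repeat. Its \emph{cost} at a point $y$ of the unit cube is
\[
c(y)=\sum_{t=1}^k|y_{e_t}-a_t|.
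\]
Let $\bC(K)$ be the set of points of the cube at which every frustrated walk
costs at least $1$. When the walk is a cycle, $c(y)\ge1$ is a \emph{cycle
inequality} of \citet{BM86}.

A state changes value an even number of times around a closed walk, so
$c(\delta(X))$ is always a positive integer. Since $c$ is affine on the cube,
it follows that $\bM(K)\subseteq\bC(K)$.

\section{Dual Decomposition with Coverings}

It is convenient to regard a collection of subproblems as one graph with
duplicated nodes, as in the covering trees of \citet{Yarkony10}. A
\emph{covering} is a graph $K$ with a map $\pi$ from its nodes to those of
$\cG_1$ that sends edges to edges and reaches every edge of $\cG_1$. Sharing
each parameter $\theta_g$ among the copies of the edge $g$ gives the lower-bound
\[
E_K=\max_w\,\min_X\,\langle w,\delta(X)\rangle
\quad\text{subject to}\quad
\sum_{e:\,\pi(e)=g}w_e=\theta_g\ \text{ for all } g,
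\]
where $X$ ranges over the states of $K$.

This is a linear program: maximize $z$ subject to the sharing constraints and
to $z\le\langle w,\delta(X)\rangle$ for all $X$. It is feasible, and the
constant state gives $z\le0$. Its dual has a free variable $\mu_g$ for each edge
of $\cG_1$ and a variable $q_X\ge0$ for each state. The dual constraints are
$\sum_Xq_X=1$ and $\sum_Xq_X\delta(X)=\mu\circ\pi$, where
$(\mu\circ\pi)_e=\mu_{\pi(e)}$. Hence
\begin{equation}
E_K=\min\{\langle\theta,\mu\rangle:\ \mu\circ\pi\in\bM(K)\}.
\label{eq:dual}
\end{equation}

\section{Two Planar Coverings}

Each of the two bounds is, by its definition, the bound $E_K$ of a planar
covering. In both cases $\pi$ sends auxiliary nodes to $0$ and every other node
to its original in $\cG$.

For the \emph{planar cycle covering}, fix a planar embedding of $\cG$. Place an
auxiliary node in each face $f$ and join it to the nodes on the boundary of $f$.
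The resulting graph $K_{PCC}$ is planar. Only unary parameters are shared, and
the bound is
\[
E_{PCC}=\max_{\sum_f\theta_i^f=\theta_i}\ \min_X\
\sum_{ij}\theta_{ij}[X_i\ne X_j]+\sum_{i,f}\theta_i^f[X_i\ne X_0^f].
\]

For the \emph{cycle decomposition}, take one subproblem $t$ for each cycle of
$\cG$, and one for each bridge or isolated node.\footnote{These lie on no cycle,
so their parameters need subproblems of their own. The proof is unchanged if
all edges and nodes are included as subproblems.} With $\theta^t$ supported on
the nodes and edges of $t$, the bound is
\[
E_{CYCLE}=\max_{\sum_t\theta^t=\theta}\ \sum_t\min_{X^t}E(X^t,\theta^t).
\]
Give each subproblem its own auxiliary node, joined to all of its nodes, and let
$K_{CYCLE}$ be the disjoint union. Its components are wheels, triangles and
single edges, so it is planar. A minimum over its states is a sum of minima
over components, so its bound is $E_{CYCLE}$.

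\section{Tight Cycles and Equality of the Bounds}

We begin with the standard fact that chordless cycles suffice to define
$\bC(K)$ \citep[see][]{BM86}.

\begin{lemma}
\label{lem:chord}
If some frustrated walk costs less than $1$ at a point $y$ of the cube, then so
does some frustrated chordless cycle.
\end{lemma}

\begin{proof}
Take such a walk with the fewest steps. It has at least three, since a
frustrated walk of two steps costs exactly $1$. A repeated node would split it
into two shorter closed walks, one of which is frustrated and costs no more. So
it is a cycle. A chord would split it into two shorter cycles. Marking the
chord $0$ in one and $1$ in the other, in the appropriate order, makes both
frustrated. Their costs sum to $c(y)+1<2$, so one costs less than $1$, contrary
to our choice.
\end{proof}

In particular, $\bC(K)$ is the polytope cut from the cube by the cycle
inequalities. The next lemma is the planar case of the theorem of
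\citet{Seymour81} and \citet{BM86}.

\begin{lemma}
\label{lem:planar}
If $K$ is planar, then $\bM(K)=\bC(K)$.
\end{lemma}

\begin{proof}
We use induction on the number $m$ of edges, the case $m=0$ being trivial.
Discard isolated nodes and fix an embedding. It suffices to realize each
extreme point $y$ of $\bC(K)$.

\medskip\noindent
\emph{Case 1: some $y_{uv}$ is $0$ or $1$.}
Replacing $y_e$ by $1-y_e$ on all edges at $u$ is an involution that preserves
both polytopes: it flips $X_u$ in a state, and it flips an even number of marks
on a closed walk. So assume $y_{uv}=0$. For a common neighbor $x$ of $u$ and
$v$, the triangle $uvx$ with only $ux$ marked $1$ gives $y_{ux}\le y_{vx}$, and
by symmetry $y_{ux}=y_{vx}$. Thus $y$ defines a vector $y'$ on the planar graph
$K/uv$ obtained by contracting $uv$ and merging parallel edges.

Every frustrated walk in $K/uv$ lifts to one of the same cost in $K$, by
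inserting steps along $uv$ marked $0$ where needed. Hence $y'\in\bC(K/uv)$, and
by induction a random state realizes $y'$. Giving $u$ and $v$ the value of the
merged node realizes $y$.

\medskip\noindent
\emph{Case 2: $0<y_e<1$ for every edge $e$.}
Since $y$ is extreme, at least $m$ cycle inequalities are tight at $y$. No two
belong to the same cycle. Indeed, two odd markings of a cycle differ on at
least two edges. Each of these contributes $1$ to the sum of the two costs, and
any third edge contributes a positive amount, so the sum exceeds $2$.

On the other hand, at most $2m/3$ cycles are boundaries of faces, because a
cycle has at least three edges and an edge borders at most two faces. So some
cycle $C$, with odd marking $a$ and cost $c(y)=1$, has edges of $K$ both
strictly inside and strictly outside it. Let $K'$ consist of $C$ and its
inside, and $K''$ of $C$ and its outside. Both have fewer than $m$ edges, so by
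induction the restrictions of $y$ are realized by random states $X'$ of $K'$ and
$X''$ of $K''$.

Now $c(\delta(X'))$ is a positive integer with mean $c(y)=1$, so it equals $1$
with probability one. That is, $\delta(X')$ differs from $a$ on exactly one
edge of $C$. This edge is $e$ with probability $|y_e-a_e|$, because $X'$
realizes $y$ on $C$. The same holds for $X''$, so the two cut vectors have the
same distribution on $C$.

Flip each state, when necessary, so that a fixed node of $C$ has value $0$. Then
$X'$ and $X''$ themselves have the same distribution on $C$. Draw $X'$, and then
draw $X''$ conditioned on agreeing with $X'$ on $C$. Each keeps its
distribution. Since $K'$ and $K''$ overlap only in $C$, together they form a
random state of $K$ that realizes $y$.
\end{proof}

The theorem now follows by comparing closed walks in a covering with closed
walks in $\cG_1$.

\begin{theorem}[\citealp{Yarkony11}]
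\label{thm:main}
For every planar binary MRF and every planar embedding of its graph,
\[
E_{PCC}=E_{CYCLE}=\min_{\mu\in\bC(\cG_1)}\langle\theta,\mu\rangle.
\]
\end{theorem}

\begin{proof}
Let $K$ be either $K_{PCC}$ or $K_{CYCLE}$. By Equation~\ref{eq:dual} and
Lemma~\ref{lem:planar}, it is enough to show that
\[
\mu\in\bC(\cG_1)\iff\mu\circ\pi\in\bC(K).
\]
The vectors $\mu$ and $\mu\circ\pi$ have the same set of entries, so one lies in
its unit cube exactly when the other does. The map $\pi$ carries each
frustrated walk of $K$ to a frustrated walk of $\cG_1$ with the same cost. This
proves the forward implication.

For the converse, by Lemma~\ref{lem:chord} we need only check that each
chordless cycle of $\cG_1$ has a copy in $K$, meaning a cycle that $\pi$ maps
isomorphically onto it. Since $0$ is adjacent to every other node, a chordless
cycle is either a cycle of $\cG$ or a triangle $0ij$. Both coverings contain a
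copy of every cycle of $\cG$. A copy of $0ij$ is supplied in $K_{PCC}$ by a
face bordering $ij$, and in $K_{CYCLE}$ by a subproblem containing $ij$.
\end{proof}

The forward implication holds for every covering. This recovers Corollary~5.4
of \citet{Yarkony11} as well.

\begin{corollary}
For a planar binary MRF, every planar covering $K$ has $E_K\le E_{PCC}$. In
particular, no decomposition into outer-planar subgraphs of $\cG$ improves on
$E_{PCC}$.
\end{corollary}

\begin{proof}
A minimizer $\mu$ in Theorem~\ref{thm:main} satisfies
$\mu\circ\pi\in\bC(K)=\bM(K)$, so it is feasible in Equation~\ref{eq:dual}. For
the second claim, take the disjoint union of the subgraphs, each with its own
auxiliary node in its outer face.
\end{proof}

\section{Discussion}

The difficulty of Theorem~\ref{thm:main} lies in Lemma~\ref{lem:planar}, and
some form of that lemma is unavoidable. Without unary terms, setting every
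$\theta_i^f=0$ shows that $E_{PCC}$ is exact, so the theorem then asserts
exactness of the cycle bound on planar graphs. The count in Case~2 also shows
what goes wrong for $K_5$. There the point with all entries $2/3$ is tight on
ten triangles, one for each coordinate, and none of them splits the graph.

Several ingredients are borrowed. Finding a nontrivial tight constraint by
counting, and then gluing solutions across it, is the scheme used for perfect
matchings by \citet{Schrijver83} and \citet[Section~25.1]{Schrijver03}.
\citet{Seymour79} splits along tight cuts, the planar duals of our tight cycles,
and \citet{Barahona83} glues cut polytopes along triangles. The involution in
Case~1 is the switching operation of \citet{BM86}, and marked walks underlie
their separation algorithm. Adding the costs of two odd markings is a familiar
device \citep[e.g.,][Theorem~4.1]{Lee26}. The description of binary cycle
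consistency by cycle inequalities is also known \citep{Padberg89,Sontag07}.

What we add is the direct proof of Lemma~\ref{lem:planar} by counting faces,
which we have not seen elsewhere, and a single argument for both bounds. Working
at an extreme point means that we never have to construct a cut when only face
cycles are tight, since in Case~2 this cannot happen. Working with closed walks
means that we never have to fit one family of subproblems inside the other, or
to examine optimal parameters.

\begin{thebibliography}{99}
\small

\bibitem[Barahona(1983)]{Barahona83}
F.~Barahona. The max-cut problem on graphs not contractible to $K_5$.
\emph{Operations Research Letters}, 2:107--111, 1983.

\bibitem[Barahona and Mahjoub(1986)]{BM86}
F.~Barahona and A.~R. Mahjoub. On the cut polytope.
\emph{Mathematical Programming}, 36:157--173, 1986.

\bibitem[Batra et~al.(2010)]{Batra10}
D.~Batra, A.~C. Gallagher, D.~Parikh, and T.~Chen. Beyond trees: MRF inference
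via outer-planar decomposition. In \emph{CVPR}, 2010.

\bibitem[Edmonds and Johnson(1973)]{EJ73}
J.~Edmonds and E.~L. Johnson. Matching, Euler tours and the Chinese postman.
\emph{Mathematical Programming}, 5:88--124, 1973.

\bibitem[Globerson and Jaakkola(2007)]{Globerson07}
A.~Globerson and T.~Jaakkola. Approximate inference using planar graph
decomposition. In \emph{NIPS 19}, 2007.

\bibitem[Lee(2026)]{Lee26}
J.~Lee. Exact volume computation for Boolean quadric polytopes of
series-parallel graphs. arXiv:2610.00734, 2026.

\bibitem[Padberg(1989)]{Padberg89}
M.~Padberg. The Boolean quadric polytope: some characteristics, facets and
relatives. \emph{Mathematical Programming}, 45:139--172, 1989.

\bibitem[Schrijver(1983)]{Schrijver83}
A.~Schrijver. Short proofs on the matching polyhedron.
\emph{Journal of Combinatorial Theory, Series B}, 34:104--108, 1983.

\bibitem[Schrijver(2003)]{Schrijver03}
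A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem[Seb\H{o}(1987)]{Sebo87}
A.~Seb\H{o}. A quick proof of Seymour's theorem on $t$-joins.
\emph{Discrete Mathematics}, 64:101--103, 1987.

\bibitem[Seymour(1979)]{Seymour79}
P.~D. Seymour. Sums of circuits. In \emph{Graph Theory and Related Topics},
pages 341--355. Academic Press, 1979.

\bibitem[Seymour(1981)]{Seymour81}
P.~D. Seymour. Matroids and multicommodity flows.
\emph{European Journal of Combinatorics}, 2:257--290, 1981.

\bibitem[Sontag and Jaakkola(2007)]{Sontag07}
D.~Sontag and T.~Jaakkola. New outer bounds on the marginal polytope.
In \emph{NIPS 20}, 2007.

\bibitem[Wainwright et~al.(2005)]{Wainwright05}
M.~J. Wainwright, T.~S. Jaakkola, and A.~S. Willsky. MAP estimation via
agreement on trees: message-passing and linear programming.
\emph{IEEE Transactions on Information Theory}, 51:3697--3717, 2005.

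\bibitem[Yarkony et~al.(2010)]{Yarkony10}
J.~Yarkony, C.~Fowlkes, and A.~Ihler. Covering trees and lower-bounds on
quadratic assignment. In \emph{CVPR}, 2010.

\bibitem[Yarkony et~al.(2011)]{Yarkony11}
J.~Yarkony, A.~T. Ihler, and C.~C. Fowlkes. Planar cycle covering graphs.
In \emph{UAI}, 2011. arXiv:1104.1204.

\end{thebibliography}

\end{document}
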